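# Curvature Selection by the W-Mapping on the Inconsistent Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Liu, and Li solved the consistent split feasibility problem by a viscosity method containing a W-mapping built from one projection. This mapping has no influence on their limit. We ask what it does when the problem is inconsistent but has least-squares solutions, and we find that it acts as a convex curvature penalty $R$. Let $\psi$ be the viscosity contraction, $\alpha_n$ its weight, and $\beta_n\to0$ the outer weight of the W-mapping. In dimension at least three, the usual viscosity solution is the limit for all data exactly when $\beta_n^2$ is negligible against $\alpha_n$ in an averaged sense, or the operator $A\ne0$ has rank one, or $AA^*$ is scalar. Suppose next that the stepsize $\tau$ is constant, $\beta_n$ decreases regularly, $\beta_n^2/(\tau\alpha_n)\to\kappa>0$, and $R$ exists, as it does for semialgebraic sets in finite dimensions. For finite $\kappa$, the iterates converge strongly to the fixed point of $\operatorname{prox}_{\kappa R}\circ\psi$. For $\kappa=\infty$ in finite dimensions, bounded iterates approach $\arg\min R$, whatever $\psi$ is.

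## 1. Introduction

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets in real Hilbert spaces, and let $A\colon H_1\to H_2$ be a nonzero bounded linear operator. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point with

$$x\in C,\qquad Ax\in Q.\tag{1}$$

Its best-known solver is Byrne's CQ-algorithm [2]. When (1) has no solution, one may follow [3] and minimize the proximity function

$$f(x)=\tfrac12\|x-P_Cx\|^2+\tfrac12\|Ax-P_QAx\|^2.$$

We call the points of $S=\arg\min f$ least-squares solutions.

In 2021, Gao, Liu, and Li [4] combined the viscosity method [5] with a W-mapping [6] in the scheme

$$y_n=x_n-\tau_n\nabla f(x_n),\qquad x_{n+1}=\alpha_n\psi(x_n)+(1-\alpha_n)W_ny_n.\tag{2}$$

Here $\psi$ is a contraction, and $W_n$ is generated by $n$ copies of $P_C$, with outer weight $\beta_n=1/n$. For consistent problems they proved strong convergence to $x^*=P_S\psi(x^*)$. The limit is the same if $W_n$ is deleted. This suggests a question: *can the W-mapping change the limit, and if so, which point does it prefer?*

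On an inconsistent problem, one might expect it to prefer the least-squares solutions nearest to $C$. However, all of them are at the same distance from $C$, so any preference must be of higher order.

Earlier results do not identify such a preference. Sulaver [7] recently treated W-mappings with weights depending on $n$, but assumed a common solution and, at each fixed depth, weights bounded away from zero and one. Treating $W_ny_n-y_n$ as an error in Xu's lemma [8] requires $\beta_n$ to be the sum of a summable term and an $o(\alpha_n)$ term. This already fails for $\alpha_n\sim\beta_n=1/n$.

The closest work is the theory of hierarchical minimization of Cabot [9] and Attouch, Cabot, and Czarnecki [10]; see [11] for a recent scheme with a Tikhonov term. There a vanishing perturbation is minimized over $S$, and the error caused by leaving $S$ is assumed small. Our perturbation is constant on $S$. When $S\not\subset C$, the integrability condition of [10] corresponds to $\sum\beta_n^2<\infty$. Our main results concern weights for which this condition fails and the error itself selects the limit.

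Assume that $S\neq\varnothing$ and $\beta_n\to0$. We introduce a convex function $R$, finite exactly on $S$, as a second-order variational limit. It exists for semialgebraic sets in finite dimensions. In the smooth nondegenerate case it has an explicit formula, which is monotone in the curvatures of $C$ and $Q$. We prove three results.

1. If $\dim H_1\ge3$, Theorem 1 characterizes the operators and weights for which the W-mapping never changes the limit. Its sufficient condition on the weights is in the spirit of [9, 10].
2. For a constant stepsize $\tau$ and regularly decreasing weights with $\beta_n^2/(\tau\alpha_n)\to\kappa\in(0,\infty)$, Theorem 2 shows that $P_S$ is replaced by $\operatorname{prox}_{\kappa R}$ whenever $R$ exists.
3. If instead $\kappa=\infty$, $\dim H_1<\infty$, and $R$ exists, Theorem 3 shows that bounded iterates approach $\arg\min R$, the set of flattest least-squares solutions.

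Selecting minimizers by higher-order variational limits is an idea from [12, 13]. A drift toward flat minima is also known for noisy gradient descent on smooth losses [14, 15]. The drift studied here is deterministic, and Theorem 2 needs no Hessian, error bound, or compactness.

Section 2 collects definitions and basic estimates. Section 3 states the algorithm, proves the theorems, and computes an example.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. The letters $c$ and $K$ denote positive constants independent of $n$, which may change from line to line. Unless stated otherwise, $S\ne\varnothing$. Put

$$p=I-P_C,\qquad q=(I-P_Q)A,\qquad L=1+\|A\|^2,\qquad E=f-\min f.$$

The function $f$ is convex, and $\nabla f=p+A^*q$ is $L$-Lipschitz.

**Definition 1** (see [4, 6]). Given $\eta_{n,1},\dots,\eta_{n,n}\in[0,1]$, set

$$U_{n,n+1}=I,\qquad U_{n,k}=(1-\eta_{n,k})I+\eta_{n,k}P_CU_{n,k+1},\qquad W_n=U_{n,1}.$$

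The *outer weight* is $\beta_n=\eta_{n,1}$. The choice in [4] is $\eta_{n,k}=1/(n-k+1)$.

**Lemma 1.** *We have $W_n=I-\beta_np$. In particular, $W_n$ is nonexpansive.*

*Proof.* The variational characterization of the projection gives

$$P_C(x+tp(x))=P_Cx\qquad(t\ge-1).\tag{3}$$

By downward induction on $k$, we get $P_CU_{n,k}=P_C$. □

**Lemma 2** (see [16]). *Let $0<\tau<2/L$ and $G=I-\tau\nabla f$. For all $x,z,h\in H_1$:*

1. $\langle\nabla f(x)-\nabla f(z),x-z\rangle\ge L^{-1}\|\nabla f(x)-\nabla f(z)\|^2$.
2. $\|Gx-Gz\|^2\le\|x-z\|^2-\tau(2-\tau L)\langle\nabla f(x)-\nabla f(z),x-z\rangle$.
3. $E(Gx)\le E(x)$, $\|\nabla f(x)\|^2\le2LE(x)$, *and* $E(x+h)\le2E(x)+L\|h\|^2$.
4. *If $x_k\rightharpoonup x$ and $\nabla f(x_k)\to0$, then $x\in S$.*

Fix $\bar x\in S$ and put $v=p(\bar x)$ and $w=q(\bar x)$, so that $v=-A^*w$. Define

$$\ell(x)=\langle v,x-\bar x\rangle,\qquad D=\tfrac12\|p\|^2-\tfrac12\|v\|^2-\ell,\qquad R_\lambda=\frac{E+\lambda\ell}{\lambda^2}\quad(0<\lambda\le1).$$

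The functions $D$ and $R_\lambda$ are convex. Also put

$$r_-=-\frac{\|v\|^2\|w\|^2}{2(\|v\|^2+\|w\|^2)},\qquad r_+=-\tfrac12\langle v,(I+A^*A)^{-1}v\rangle,$$

with $r_-=0$ if $w=0$. The constancy of the residuals in the next lemma is classical.

**Lemma 3.**

1. *On $S$ we have $p=v$, $q=w$, and $\ell=0$. Thus none of the definitions depends on $\bar x$.*
2. *There is $c_0>0$ with $|\ell|\le c_0\sqrt E$. Hence $E\le\lambda^2(2R_\lambda+c_0^2)$.*
3. $\frac12\|\nabla D\|^2\le D\le E$.
4. *$R_\lambda\ge r_-$, and $R_\lambda\big(x-\lambda(I+A^*A)^{-1}v\big)\le r_+$ for $x\in S$.*

*Proof.* Let $a=\langle v,p(x)-v\rangle$ and $b=\langle w,q(x)-w\rangle$. The projection inequalities at $\bar x$ and $A\bar x$ give $-b\le\ell(x)\le a$. Moreover,

$$E(x)=\tfrac12\|p(x)-v\|^2+\tfrac12\|q(x)-w\|^2+(a+b).$$

Since $a+b\ge0$, parts 1 and 2 follow. Part 3 follows from $\nabla D=p-v$ and

$$D=\tfrac12\|p-v\|^2+(a-\ell),\qquad E-D=\tfrac12\|q-w\|^2+(b+\ell).$$

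For $0\le t\le\lambda$,

$$E+\lambda\ell\ge\tfrac12\|p-v\|^2+\tfrac12\|q-w\|^2+t(a+b)-\lambda b\ge-\tfrac12t^2\|v\|^2-\tfrac12(\lambda-t)^2\|w\|^2.$$

Maximizing in $t$ gives $R_\lambda\ge r_-$. Finally, for $x\in S$ we have $f(x+h)\le\frac12\|v+h\|^2+\frac12\|w+Ah\|^2$, so $E(x+h)\le\frac12\langle h,(I+A^*A)h\rangle$. This gives the upper bound. □

**Lemma 4.** *For all $y,z\in H_1$,*

$$\|W_ny-z\|^2\le\|y-\beta_nv-z\|^2+2\beta_nE(z+\beta_nv).$$

*Proof.* Put $z'=z+\beta_nv$. Then $W_ny-z=y-z'-\beta_n\nabla D(y)$. By convexity of $D$ and Lemma 3(3), its squared norm is at most

$$\|y-z'\|^2+2\beta_n\big(D(z')-D(y)\big)+2\beta_n^2D(y).$$

Now use $\beta_n\le1$ and $0\le D\le E$. □

**Definition 2.** The *curvature potential* $R$ is the Mosco limit of $R_\lambda$ as $\lambda\downarrow0$, if this limit exists. That is, for every $\lambda_k\downarrow0$ and every $x$:

1. $\liminf_k R_{\lambda_k}(x_k)\ge R(x)$ whenever $x_k\rightharpoonup x$;
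2. $R_{\lambda_k}(x_k)\to R(x)$ for some sequence $x_k\to x$.

For a proper lower semicontinuous convex function $\varphi$, the point $\operatorname{prox}_\varphi u$ is the minimizer of $\varphi+\frac12\|\cdot-u\|^2$. The minimum value is the Moreau envelope at $u$, and the envelope determines $\varphi$.

**Lemma 5** (see [17, Theorem 3.26] and [18, Chapter 7]). *A Mosco limit of convex functions is convex and lower semicontinuous. If proper lower semicontinuous convex functions have a proper Mosco limit, then their proximal mappings converge strongly at each point to that of the limit, and their envelopes converge pointwise to its envelope. In finite dimensions, every sequence of functions has a Mosco convergent subsequence, with extended real-valued limit.*

**Lemma 6.**

1. *If $R$ exists, then $r_-\le R\le r_+$ on $S$, and $R=+\infty$ off $S$.*
2. *$R$ exists if $H_1,H_2$ are finite-dimensional and $C,Q$ are semialgebraic.*
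3. *Let $\dim H_1<\infty$. Suppose that, for every $x$ in the relative interior $\operatorname{ri}S$, the function $f$ is $C^2$ near $x$ and $\ker\nabla^2f(x)=\operatorname{span}(S-S)$. Then $R$ exists and, with $\dagger$ denoting the pseudoinverse,*

$$R(x)=-\tfrac12\langle v,\nabla^2f(x)^\dagger v\rangle\qquad(x\in\operatorname{ri}S).\tag{4}$$

*Proof.* Part 1 follows from Lemma 3(2) and (4), and it holds equally for a limit along any sequence $\lambda_k\downarrow0$. By Lemma 5, it suffices in parts 2 and 3 to show that all such limits coincide.

In part 2, fix $u$. The envelope of $R_\lambda$ at $u$ is a semialgebraic function of $\lambda$ with values in $[r_-,\frac12d(u,S)^2]$. It is monotone near $0$, so it converges. Thus all sequential limits have the same envelope.

In part 3, put $Y=\operatorname{span}(S-S)$. Since $\ell=0$ on $S$, we have $v\in Y^\perp$. Let $x_k\to x\in\operatorname{ri}S$. For large $k$, write $x_k=x_k'+\lambda_kh_k$ with $x_k'\in S$ and $h_k\in Y^\perp$. Taylor's formula at $x_k'$ gives

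$$R_{\lambda_k}(x_k)=\tfrac12\langle\nabla^2f(x)h_k,h_k\rangle+\langle v,h_k\rangle+o(1)\|h_k\|^2.$$

The Hessian is positive definite on $Y^\perp$. So the lower limit is at least the right side of (4), with equality for $x_k'=x$ and $h_k=-\nabla^2f(x)^\dagger v$. A lower semicontinuous convex function with domain $S$ is determined by its values on $\operatorname{ri}S$. □

**Remark 1.** Formula (4) explains the name of $R$. Suppose that $v\ne0$ and that $\partial C$ is a $C^2$ hypersurface near $P_Cx$, with principal curvatures $k_i$. In normal coordinates one finds that $p$ is $C^1$ near $x$. Its derivative has eigenvalue $1$ along $v$, and eigenvalues

$$\frac{\|v\|k_i}{1+\|v\|k_i}$$

along the principal directions. The same holds for $Q$, with $w$ in place of $v$. Hence (4) is nondecreasing in both second fundamental forms: $R$ is smaller where the boundaries are flatter.

**Definition 3.** Let $\alpha_n\in(0,1)$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$. A nonnegative sequence $\{e_n\}$ is *negligible* if

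$$\lim_{m\to\infty}\ \sup\Big\{\sum_{n=m}^ke_n:\ k\ge m,\ \sum_{n=m}^k\alpha_n\le1\Big\}=0.$$

Summable sequences and $o(\alpha_n)$ sequences are negligible. A negligible sequence tends to zero, so its shift $\{e_{n+1}\}$ is negligible too. We need a variant of Xu's lemma [8].

**Lemma 7.**

1. *Let $a_n\ge0$, $0<c\le1$, and let $\{e_n\}$ be negligible. If $a_{n+1}\le(1-c\alpha_n)a_n+\alpha_n\chi_n+e_n$ for large $n$, then $\limsup a_n\le c^{-1}\max\{0,\limsup\chi_n\}$.*
2. *If real numbers $a_n\to0$ and $e_n\geq 0$ satisfy $a_{n+1}\ge(1-\alpha_n)a_n+e_n$ for large $n$, then $\{e_n\}$ is negligible.*

*Proof.* For part 1, fix $\chi>\max\{0,\limsup\chi_n\}$ and $\rho>0$. Choose $N$ beyond which the recursion holds, $\alpha_n\le\frac12$, $\chi_n\le\chi$, and the suprema in Definition 3 are at most $\rho$. Cut $[N,n]$, from the right, into blocks with $\alpha$-sums in $[\frac12,1]$; the leftmost block may be shorter. Iteration gives

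$$a_{n+1}\le a_N\prod_{j=N}^n(1-c\alpha_j)+\frac\chi c+\rho\sum_{i\ge0}\exp(-ci/2),$$

which proves the claim. For part 2, sum $e_n\le a_{n+1}-a_n+\alpha_na_n$ from $m$ to $k$. □

## 3. Main Results

**Algorithm 1.** Choose $x_1\in H_1$ and a contraction $\psi\colon H_1\to H_1$ with constant $\delta\in[0,1)$. Generate $\{x_n\}$ by (2), with $W_n$ as in Definition 1, where

1. $0<\varepsilon\le\tau_n\le2/L-\varepsilon$;
2. $\alpha_n\in(0,1)$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$;
3. $\beta_n\to0$.

Write $G_n=I-\tau_n\nabla f$ and $T_n=W_nG_n$, and let $x^*$ be the fixed point of $P_S\psi$. Lemmas 2 and 3 give

$$\|G_nx-x^*\|^2\le\|x-x^*\|^2-cE(x),\qquad|\ell(G_nx)|\le c_0\sqrt{E(x)}.$$

Lemma 4 with $z=x^*$ and Young's inequality then yield, for all $x$,

$$\|T_nx-x^*\|^2\le\|x-x^*\|^2-cE(x)+K\beta_n^2.\tag{5}$$

Also $\|\psi(x)-x^*\|^2\le\frac{1+\delta^2}2\|x-x^*\|^2+K$. Hence, for large $n$,

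$$\|x_{n+1}-x^*\|^2\le(1-c\alpha_n)\|x_n-x^*\|^2-cE(x_n)+K(\alpha_n+\beta_n^2).\tag{6}$$

We first determine when the W-mapping has no effect on the limit.

**Theorem 1.** *The sequence of Algorithm 1 converges strongly to $x^*$ under each of the following conditions:*

*(a) $\{\beta_n^2\}$ is negligible;*

*(b) $A$ has rank one;*

*(c) $AA^*$ is a multiple of the identity.*

*If $\dim H_1\ge3$ and all three conditions fail, then there are $C$, $Q$, and a constant $\psi$, depending only on $A$, such that $S\ne\varnothing$ and no initial point gives $x_n\to x^*$.*

*Proof.* The proof has four steps.

*Step 1: a comparison sequence.* Assume (a), (b), or (c). We find $\bar x_n\to x^*$ and a negligible $\{e_n\}$ such that, for large $n$,

$$\|T_nx_n-\bar x_{n+1}\|^2\le\|x_n-\bar x_n\|^2-cd_n+e_n,\qquad d_n=\|\nabla f(x_n)-\nabla f(\bar x_n)\|^2.\tag{7}$$

Under (a), take $\bar x_n=x^*$ and use (5) and Lemma 2(3).

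Under (b) or (c), it suffices to find an orbit $\bar x_{n+1}=T_n\bar x_n$ tending to $x^*$, for then Lemmas 1 and 2 give (7) with $e_n=0$. If $v=0$, take $\bar x_n=x^*$.

Suppose that $v\neq0$, and consider $\Sigma=\{x^*+tv:|t|\le t_0\}$ with $t_0>0$ small. By (3), $p(x^*+tv)=(1+t)v$. Also $A^*q$ maps $\Sigma$ into $\mathbb Rv$. In case (b), this holds because $v$ spans the range of $A^*$. If $AA^*=\rho I$, then $Av=-\rho w$, and (3) for $Q$ gives $q(x^*+tv)=(1-\rho t)w$.

Since $G_n$ is nonexpansive and fixes $x^*$, it follows that $G_n\Sigma\subset\Sigma$. Therefore $T_n(x^*+tv)=x^*+t'v$ for some $t'$. By Lemma 3(2), $E(x^*+tv)\ge t^2\|v\|^4/c_0^2$. So (5) gives

$$t'^2\le(1-c)t^2+K\beta_n^2$$

with $0<c<1$. For large $N$, the orbit starting from $\bar x_N=x^*$ thus stays in $\Sigma$ and tends to $x^*$.

*Step 2: convergence.* We argue as in [4]. Put $a_n=\|x_n-\bar x_n\|^2$ and $b_n=\psi(\bar x_n)-\bar x_{n+1}$. Then

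$$x_{n+1}-\bar x_{n+1}=\alpha_n(\psi(x_n)-\psi(\bar x_n))+(1-\alpha_n)(T_nx_n-\bar x_{n+1})+\alpha_nb_n.$$

With (7), this gives $\sqrt{a_{n+1}}\le\sqrt{a_n}+K$ and

$$a_{n+1}\le\big(1-(1-\delta^2)\alpha_n\big)a_n+\alpha_n\chi_n+e_n,$$

where

$$\chi_n=2\langle b_n,x_{n+1}-\bar x_{n+1}\rangle-c(1-\alpha_n)d_n/\alpha_n.$$

Since $\chi_n\le\frac12(1-\delta^2)a_n+K$, Lemma 7(1) shows that $\{a_n\}$ is bounded.

Suppose that $\chi_n$ stays above a positive number along a subsequence. Along it $d_n=O(\alpha_n)$, so $\nabla f(x_n)\to0$ and $x_{n+1}-x_n\to0$. A further subsequence of $\{x_n\}$ converges weakly to some $\hat x\in S$. Along that subsequence,

$$\limsup\chi_n\le2\langle\psi(x^*)-x^*,\hat x-x^*\rangle\le0,$$

a contradiction. Hence $\limsup\chi_n\le0$, and Lemma 7(1) gives $x_n\to x^*$.

*Step 3: construction of the sets.* Let $\dim H_1\ge3$, and assume that (b) and (c) fail. Some pair $y,y'\in H_2$ has $A^*y,A^*y'$ linearly independent. Some pair satisfies $\|A^*y\|^2\|y'\|^2\ne\|A^*y'\|^2\|y\|^2$. On the line joining these two pairs, each property is the nonvanishing of a nonzero polynomial. So one pair has both properties.

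Let $F$ be the span of this pair and $B=P_FA$. Then $B^*B$ has two distinct positive eigenvalues on the plane $A^*F$, and it vanishes on the orthogonal complement. Choose an orthonormal basis $u_1,u_2$ of this plane with

$$b:=\langle B^*Bu_1,u_2\rangle\ne0,$$

and a unit vector $u_0$ orthogonal to the plane. Denote the coordinates of $x$ along $u_0,u_1,u_2$ by $s,\xi,t$, and put $\zeta=t-1$. Choose $\bar q\in F$ with $B^*\bar q=B^*Bu_2+u_2$, and set

$$C=\{x:\ s\ge0,\ t\le0,\ \xi^2\le-2st\},\qquad Q=\bar q+F^\perp,\qquad\psi\equiv u:=u_0+u_2.\tag{8}$$

The set $C$ is a closed convex cone. We have $A^*q(x)=B^*B(x-u)-u_2$ and $p(u)=u_2$. Thus $u\in S$ and $x^*=u$.

For $x$ near $u$, the projection $P_Cx$ lies on the surface $t=-\xi^2/(2s)$. In the three coordinates,

$$P_Cx=\bar s\,(1,r,-r^2/2),\qquad p(x)=\nu\,(-r^2/2,r,1),$$

where $\bar s,\nu\to1$ as $x\to u$. Hence $\xi=r(\bar s+\nu)$ and $1+\zeta=\nu-\bar sr^2/2$. So, near $u$, the coordinates of $p(x)$ satisfy

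$$p_0\le-\xi^2/9,\qquad|p_1|\le|\xi|,\qquad|p_2-1-\zeta|\le\xi^2.\tag{9}$$

*Step 4: convergence to $u$ forces (a).* Suppose that $x_n\to u$, so that $y_n\to u$ as well. Use primes for the coordinates of $y_n$. By (9),

$$\xi_n'=-\tau_nb\zeta_n+O(|\xi_n|),\qquad\zeta_n'=O(|\xi_n|+|\zeta_n|).$$

Moreover,

$$\xi_{n+1}=(1-\alpha_n)\big(\xi_n'-\beta_np_1(y_n)\big),\qquad\zeta_{n+1}=(1-\alpha_n)\big(\zeta_n'-\beta_np_2(y_n)\big).$$

For large $n$ we get $|\xi_n'|\le2|\xi_{n+1}|$. As $b\ne0$, this implies $|\zeta_n|\le K(|\xi_n|+|\xi_{n+1}|)$. Since $p_2(y_n)\to1$, we also get $\beta_n\le K(|\xi_n|+|\zeta_n|+|\zeta_{n+1}|)$. Consequently,

$$\beta_n^2\le K(\xi_n^2+\xi_{n+1}^2+\xi_{n+2}^2).\tag{10}$$

The first coordinate satisfies

$$s_{n+1}-1=(1-\alpha_n)\big(s_n-1-\tau_np_0(x_n)-\beta_np_0(y_n)\big)\ge(1-\alpha_n)(s_n-1)+c\xi_n^2$$

for large $n$. By Lemma 7(2), $\{\xi_n^2\}$ is negligible. By (10), so is $\{\beta_n^2\}$. □

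We now identify what is selected when the weights are not negligible. We use the following condition.

**(H)** The stepsize $\tau_n=\tau$ is constant, $\{\beta_n\}$ is positive and nonincreasing, the differences $\Delta_n=\beta_{n+1}^{-2}-\beta_n^{-2}$ are bounded, and

$$\frac{\beta_n^2}{\tau\alpha_n}\longrightarrow\kappa\in(0,\infty].$$

For $\beta_n=n^{-b}$, the differences are bounded if $0<b\le\frac12$, and they tend to zero if $b<\frac12$. Under (H), put

$$\lambda_n=\beta_n/\tau,\qquad h_n=\tau\lambda_n^2,\qquad\gamma=1/\kappa\in[0,\infty).$$

Then $\alpha_n/h_n\to\gamma$ and $\sum h_n=\infty$.

Mosco convergence gives no rate, so we cannot control the length of a moving comparison path. We therefore work on windows of bounded $h$-length and move the comparison point only a bounded number of times in each window.

Fix $\Lambda\ge1$. Given $k$, let $m$ be the least index with $\sum_{n=m}^{k-1}h_n\le\Lambda$. As $k\to\infty$, we have $m\to\infty$, and this sum tends to $\Lambda$. For $m\le n\le k$, let $\mu_n$ be the largest number of the form $\lambda_k(1+\Lambda^{-2})^i$, $i=0,1,\dots$, that does not exceed $\lambda_n$. In particular, $\mu_k=\lambda_k$.

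**Lemma 8.** *Assume (H), and let $\{x_n\}$ be bounded. Let $\{z_\mu\}_{0<\mu\le1}$ be a bounded family such that $g_\mu=\nabla R_\mu(z_\mu)$ is bounded. Suppose that $\Delta_n\to0$, or that $z_\mu$ converges strongly as $\mu\downarrow0$. With $\mu=\mu_n$, define*

$$\begin{aligned}\Phi_n&=R_\mu(x_n)-R_\mu(z_\mu)-\langle g_\mu,x_n-z_\mu\rangle\ge0,\\ \Gamma_n&=2\big\langle g_\mu+\gamma(x_n-\psi(x_n)),\,x_n-z_\mu\big\rangle+(2-\tau L)\Phi_n.\end{aligned}$$

*There is a constant $K$ such that, for every $\Lambda\geq1$, all sufficiently large $k$, and all $j\in[m,k]$,*

$$\|x_k-z_{\lambda_k}\|^2+\sum_{n=j}^{k-1}h_n\Gamma_n\le\|x_j-z_{\mu_j}\|^2+\frac K\Lambda.\tag{11}$$

*Proof.* All constants in this proof are independent of $\Lambda$. Fix $n$ in the window and abbreviate

$$x=x_n,\quad\lambda=\lambda_n,\quad\mu=\mu_n,\quad z=z_\mu,\quad g=g_\mu,\quad G=G_n,\quad\sigma_n=\lambda+\sqrt{E(x)}.$$

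Then $0\le\lambda-\mu\le\Lambda^{-2}\mu$.

Since $R_\mu(x^*)=0$, convexity gives $R_\mu(z)\le\langle g,z-x^*\rangle\le K$. By Lemma 3(2), $E(z)\le K\lambda^2$. Lemmas 2 and 3 now give

$$E(z+\beta_nv)\le K\lambda^2,\qquad\mu^2\Phi_n\le K\sigma_n^2,\tag{12}$$

$$|\ell(Gx)|+|\ell(Gz)|+\|Gx-x\|+\|Gz-z\|+\|T_nx-x\|\le K\sigma_n.\tag{13}$$

Because $\nabla f(z)=\mu^2g-\mu v$, we have

$$Gx-\beta_nv-z=(Gx-Gz)-\tau\mu^2g-\tau(\lambda-\mu)v.$$

Expand the square, noting that $\langle v,Gx-Gz\rangle=\ell(Gx)-\ell(Gz)$. Lemma 4, (12), and (13) yield

$$\|T_nx-z\|^2\le\|Gx-Gz\|^2-2\tau\mu^2\langle g,x-z\rangle+K(\Lambda^{-2}+\lambda)\sigma_n^2.$$

By convexity,

$$\langle\nabla f(x)-\nabla f(z),x-z\rangle=\mu^2\langle\nabla R_\mu(x)-g,x-z\rangle\ge\mu^2\Phi_n.$$

So Lemma 2(2) gives

$$\|Gx-Gz\|^2\le\|x-z\|^2-\tau\mu^2(2-\tau L)\Phi_n.$$

By (13), the viscosity step satisfies

$$\|x_{n+1}-z\|^2\le\|T_nx-z\|^2-2\alpha_n\langle x-\psi(x),x-z\rangle+K\alpha_n(\sigma_n+\alpha_n).$$

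Combine these estimates. By (12), replacing $\tau\mu^2$ with $h_n$ costs at most $K\Lambda^{-2}\sigma_n^2$. Since $\alpha_n=(\gamma+o(1))h_n$, we obtain, for large $k$,

$$\|x_{n+1}-z_{\mu_n}\|^2+h_n\Gamma_n\le\|x_n-z_{\mu_n}\|^2+K\Lambda^{-2}\sigma_n^2.\tag{14}$$

Summing (6) shows that $\sum_{n=m}^{k-1}\sigma_n^2\le K\Lambda$. The errors in (14) therefore total at most $K/\Lambda$.

It remains to account for the changes of $\mu_n$. Since $\lambda_n^2/\lambda_{n+1}^2=1+\tau\Delta_nh_n$,

$$\log(\lambda_m/\lambda_k)\le\tfrac12\tau\Lambda\sup_{n\ge m}\Delta_n.$$

For fixed $\Lambda$, the number of changes of the monotone sequence $\mu_n$ is thus bounded independently of $k$. If $\Delta_n\to0$, there are no changes for large $k$. If $z_\mu$ converges, each change costs $o(1)$ as $k\to\infty$. Summing (14) proves (11). □

**Theorem 2.** *Let $\{x_n\}$ be generated by Algorithm 1, and assume (H) with $\kappa<\infty$.*

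1. *Let $z_\lambda$ be the fixed point of $\operatorname{prox}_{\kappa R_\lambda}\circ\psi$. If $\Delta_n\to0$, then $\|x_n-z_{\lambda_n}\|\to0$, whether or not $R$ exists.*
2. *If $R$ exists, then $\{x_n\}$ converges strongly to the unique point $x^\kappa\in S$ satisfying*

$$x^\kappa=\operatorname{prox}_{\kappa R}\psi(x^\kappa).$$

*In the second case, moreover,*

$$(1-\delta)\|x^\kappa-x^*\|^2\le\kappa\big(R(x^*)-R(x^\kappa)\big)\le\kappa(r_+-r_-).\tag{15}$$

*Proof.* First we check the boundedness assumptions of Lemma 8. Since $\beta_n^2=O(\alpha_n)$, inequality (6) shows that $\{x_n\}$ is bounded. By definition of $z_\mu$, we have $g_\mu=\gamma(\psi(z_\mu)-z_\mu)$. Hence

$$\langle z_\mu-\psi(z_\mu),z_\mu-x^*\rangle\le\kappa\big(R_\mu(x^*)-R_\mu(z_\mu)\big)\le-\kappa r_-.$$

As $I-\psi$ is $(1-\delta)$-strongly monotone, $z_\mu$ is bounded, and so is $g_\mu$. If $R$ exists, Lemma 5 gives

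$$(1-\delta)\|z_\mu-x^\kappa\|\le\|\operatorname{prox}_{\kappa R_\mu}\psi(x^\kappa)-\operatorname{prox}_{\kappa R}\psi(x^\kappa)\|\to0.$$

Thus Lemma 8 applies in both cases.

Next we prove convergence. Strong monotonicity gives $\Gamma_n\ge2\gamma(1-\delta)\|x_n-z_{\mu_n}\|^2$. Inequality (11) with $j=m$ gives $\sum_{n=m}^{k-1}h_n\Gamma_n\le K$. So, for large $k$, some index $j$ of the window satisfies $\|x_j-z_{\mu_j}\|^2\le K/\Lambda$. Applying (11) from that index yields

$$\|x_k-z_{\lambda_k}\|^2\le K/\Lambda.$$

Since $\Lambda$ is arbitrary, both convergence statements follow.

Finally, we have

$$\langle x^\kappa-\psi(x^\kappa),x^\kappa-x^*\rangle\le\kappa\big(R(x^*)-R(x^\kappa)\big),\qquad\langle\psi(x^*)-x^*,x^\kappa-x^*\rangle\le0.$$

Adding these inequalities and using Lemma 6(1) proves (15). □

**Remark 2.** Let $J=I+AA^*$ and $w\ne0$. From $v=-A^*w$ we obtain

$$r_+-r_-=\frac12\left(\langle w,J^{-1}w\rangle-\frac{\|w\|^4}{\langle w,Jw\rangle}\right).$$

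By the Cauchy–Schwarz inequality, this vanishes exactly when $w$ is an eigenvector of $AA^*$. So (15) is a quantitative counterpart of Theorem 1(c).

**Theorem 3.** *Let $\{x_n\}$ be generated by Algorithm 1, and assume (H) with $\kappa=\infty$. Suppose that $\dim H_1<\infty$ and that $R$ exists, and put $M=\arg\min R$. If $\{x_n\}$ is bounded, then $M\ne\varnothing$ and $d(x_n,M)\to0$. The sequence is bounded whenever $S$ is bounded.*

*Proof.* Suppose first that $S$ is bounded. The function $\sqrt{2f(x)}$ is the distance from $(x,Ax)$ to $C\times Q$, so it is convex. Its set of minimizers is compact, so it grows at least linearly. Hence $E(x)\ge c\|x-x^*\|^2-K$, and (6) shows that $\{x_n\}$ is bounded.

Now let $\{x_n\}$ be bounded. For $g\in\partial R(z)$, put $z_\mu=\operatorname{prox}_{R_\mu}(z+g)$. By Lemma 5,

$$z_\mu\to z,\qquad g_\mu=z+g-z_\mu\to g,\qquad R_\mu(z_\mu)\to R(z).$$

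Thus Lemma 8 applies to every such pair $(z,g)$, with $\gamma=0$.

We show that $M\ne\varnothing$. Otherwise the minimizers of $R+\frac\rho2\|\cdot\|^2$ are unbounded as $\rho\downarrow0$, because any cluster point would lie in $M$. Choose $\rho$ whose minimizer $z$ satisfies $\|z\|\ge1+\sup_n\|x_n\|$. Then $g=-\rho z\in\partial R(z)$ and $\langle g,x_n-z\rangle\ge\rho$. For large $k$, this gives $\Gamma_n\ge\rho$ throughout the window. This contradicts (11) with $j=m$ when $\Lambda$ is large.

Finally, fix $r>0$. Choose a finite set $Z\subset M$ with $d(x_n,Z)\le d(x_n,M)+r$ for all $n$. By compactness and Definition 2, there is $\omega>0$ such that, for all sufficiently small $\mu$ and all $n$,

$$d(x_n,M)\ge r\quad\Longrightarrow\quad R_\mu(x_n)\ge\min R+\omega.$$

Apply Lemma 8 to the finitely many pairs $(z,0)$ with $z\in Z$. Uniformly on the window as $k\to\infty$, we have $\Gamma_n\ge-o(1)$. If $d(x_n,M)\ge r$, we even have $\Gamma_n\ge(2-\tau L)\omega-o(1)$.

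For large $\Lambda$ and then large $k$, inequality (11) with $j=m$ therefore forces some index $j$ of the window to satisfy $d(x_j,M)<r$. Pick $z\in Z$ with $\|x_j-z\|<2r$. Applying (11) from $j$ gives

$$d(x_k,M)^2\le4r^2+K/\Lambda+o(1).$$

Let $k\to\infty$, then $\Lambda\to\infty$, and then $r\to0$. □

We do not claim that $R$ exists for all closed convex sets, or that the sequence in Theorem 3 converges when $M$ has more than one point.

The first consequence concerns the original weights of [4].

**Corollary 1.** *Let $\beta_n=1/n$ in Algorithm 1, and do not assume that (1) is consistent. If $S\ne\varnothing$, then $x_n\to x^*$. If $S=\varnothing$, then $\{x_n\}$ is unbounded.*

*Proof.* The first claim is Theorem 1(a). If $\{x_n\}$ is bounded, the descent lemma gives $f(x_{n+1})\le f(x_n)-c\|\nabla f(x_n)\|^2+o(1)$. Since $f\ge0$, the gradients tend to zero along a subsequence. Any weak cluster point of that subsequence minimizes $f$. □

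**Algorithm 2.** In Algorithm 1, take $\psi\equiv u$, $\tau_n=\tau$, $\alpha_n=(n+1)^{-a}$, and $\beta_n=n^{-b}$, where $0<a\le1$ and $b>0$.

Lemma 6 and the three theorems give the following trichotomy.

**Corollary 2.** *Let $H_1,H_2$ be finite-dimensional, let $C,Q$ be semialgebraic, and let $S\ne\varnothing$. The sequence of Algorithm 2 behaves as follows.*

1. *If $2b>a$, then $x_n\to P_Su$.*
2. *If $2b=a$, then $x_n$ converges to the minimizer of $R(x)+\frac\tau2\|x-u\|^2$ over $S$.*
3. *If $2b<a$ and $S$ is bounded, then $d(x_n,\arg\min R)\to0$.*

**Example 1.** Let $C\subset\mathbb R^3$ be the cone in (8), and let

$$A(s,\xi,t)=(\xi+t,\,t),\qquad Q=\{(1,2)\}.$$

Then $v=(0,0,1)$, $w=(0,-1)$, and $S=\{(s,0,1):s\ge0\}$. For $s>0$, the cone has principal curvatures $0$ and $1/s$ at $(s,0,0)$. Remark 1 and (4) give

$$\nabla^2f(s,0,1)=\begin{pmatrix}0&0&0\\0&1+\frac1{1+s}&1\\0&1&3\end{pmatrix},\qquad R(s,0,1)=-\frac14+\frac1{4(5+2s)}.$$

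The formula for $R$ extends to $s=0$ by convexity and lower semicontinuity. Here $r_+=-\frac15$ is attained at $s=0$, and $r_-=-\frac14$ is approached as $s\to\infty$. So both bounds of Lemma 6(1) are sharp.

Take $\psi\equiv0$, which is meant to select the minimum-norm solution $x^*=(0,0,1)$. Under (H) with finite $\kappa$, Theorem 2 gives instead the limit $(s,0,1)$, where

$$2s(5+2s)^2=\kappa.$$

For instance, $\tau=\frac12$, $\alpha_n=1/(n+1)$, and $\beta_n=7/\sqrt{n+49}$ give $\kappa=98$ and $x_n\to(1,0,1)$.

Under (H) with $\kappa=\infty$, Theorem 3 shows that every orbit is unbounded, although least-squares solutions exist. If $C$ is replaced by $C\cap\{s\le1\}$, then for $\kappa=\infty$ every orbit converges to $(1,0,1)$, for every contraction $\psi$. This is the flattest least-squares solution, and it is also the one of *largest* norm.
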